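# How many matrix-vector multiplications does robust PageRank need?

Claude

*Autonomous unpublished manuscript*

***Abstract*— At a fixed damping factor, PageRank is found to constant $\ell_1$ accuracy by a constant number of matrix-vector multiplications. We show that this fails for robust PageRank, the minimizer $x^*$ of $\|Ax-x\|_2+\varepsilon\|x\|_2$ on the simplex in $\mathbb R^N$. For fixed $\varepsilon\in(0,1]$, and up to logarithmic factors, even a randomized method needs $N^{1/4}$ multiplications to reach a small constant $\ell_1$ error. A deterministic method attains this count, with logarithmic dependence on the accuracy, whenever $\|Ax^*-x^*\|_2/\|x^*\|_2$ is bounded below by a known constant, as it is on the hard instances. For the max-norm version, objective error $\delta$ costs $\min\{N,\delta^{-2/5}\}$ multiplications up to logarithms, with no such assumption. Thus stochasticity of $A$ breaks the exponent $2/3$, which is optimal for general matrix games. Only multiplications by $A$ and $A^T$ are counted.**

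## I. INTRODUCTION

Let $A$ be a column-stochastic $N\times N$ matrix and $S_N$ the unit simplex. For $2\le p\le\infty$ consider

$$f_p^*=\min_{x\in S_N}f_p(x),\qquad f_p(x)=\|Ax-x\|_p+\varepsilon\|x\|_p. \tag{1}$$

For $\varepsilon>0$, the unique minimizer $x^*$ of $f_2$ is the robust PageRank vector of Juditsky and Polyak [4]. Problem (1) is the game with payoff

$$q(x,y)=y^T(Ax-x)+\varepsilon\|x\|_p,\qquad x\in S_N,\ \|y\|_{p'}\le1, \tag{2}$$

where $1/p+1/p'=1$. Tremba and Nazin [14] solve it for $p=2$ by mirror descent, count matrix-vector multiplications (MVMs) separately from other work, and propose $p=\infty$ for further study. They also observe that the power method does not carry over directly. We ask whether anything can replace it: how many MVMs does robustness cost?

Mirror descent reaches objective error $\delta$ with $\tilde O(\delta^{-2})$ MVMs [14], and mirror-prox with $\tilde O(\delta^{-1})$ [11]; tildes hide logarithms. For bilinear games between a simplex and a ball or another simplex, Karmarkar, O'Carroll and Sidford [5] obtained $\tilde O(\delta^{-2/3})$. This is optimal for deterministic [7] and randomized [15] methods. Loginov et al. [8] obtain $\tilde O((L/\delta)^{1/2})$ on two $\ell_1$ balls, but $L$ is the spectral norm, which can be $\sqrt N$ for a stochastic matrix. We know of no earlier lower bound of this kind for (1).

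We obtain two matching pairs of bounds, for fixed $\varepsilon\in(0,1]$.

First, finding $x^*$ within a small constant $\ell_1$ distance requires $\tilde\Omega(N^{1/4})$ MVMs. Conversely, $\tilde O(N^{1/4})$ MVMs give high accuracy if

$$\|Ax^*-x^*\|_2\ge\theta\|x^*\|_2 \tag{3}$$

for a known constant $\theta>0$. Condition (3) says quantitatively that the robust vector is not an ordinary stationary vector. The hard instances satisfy it with $\theta=\varepsilon/4$.

Second, minimizing $f_\infty$ to error $\delta$ takes $\tilde\Theta(\min\{N,\delta^{-2/5}\})$ MVMs. The same method minimizes $f_2$ with $\tilde O(\delta^{-1/2})$ MVMs, without (3). We do not prove this last exponent optimal.

Section II fixes the model and quotes two known results. Section III gives the algorithm, and Section IV applies it to (1) and states the lower bounds. Proofs and open questions follow.

## II. PRELIMINARIES

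We write $x^{(i)}$ for a coordinate, $E_{(j)}$ for a column, $e_i$ for a coordinate vector and $\|G\|$ for the spectral norm. The vector $y_J$ equals $y$ on the index set $J$ and zero elsewhere. Throughout, $N\ge3$. The letter $C$ denotes absolute constants, and $c_\varepsilon,C_\varepsilon$ denote positive constants depending only on $\varepsilon$.

### A. Computational model

One MVM returns $Ax$ or $A^Ty$ for an arbitrary, adaptively chosen real vector. There is no other access to $A$. All other computation is exact and free. A randomized method has a fixed MVM budget and must succeed with probability at least $2/3$ on every admissible matrix.

For a convex-concave $q$ on $X\times Y$, the gap is

$$\Delta(\hat x,\hat y)=\max_{y\in Y}q(\hat x,y)-\min_{x\in X}q(x,\hat y).$$

For (2) it bounds $f_p(\hat x)-f_p^*$.

### B. Proxy function

For $x\ge0$ and $c>0$ put

$$V(x,c)=\sum_j\Big(x^{(j)}\ln\frac{x^{(j)}}{c^{(j)}}-x^{(j)}+c^{(j)}\Big).$$

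This function is strictly convex in $x$ and convex in $c$. With coordinatewise square roots,

$$V(x,c)\ge\|\sqrt x-\sqrt c\|_2^2. \tag{4}$$

### C. Two known results

By the theorem of Kashin [6] and Garnaev–Gluskin [3], there is an absolute constant $C_0$ such that for $1\le n<N$ some $n\times N$ matrix $\Theta$ satisfies

$$\|z\|_2\le C_0\sqrt{(\ln N)/n}\,\|z\|_1\quad\text{for all }z\in\ker\Theta. \tag{5}$$

For $n\ge N$, an injective $\Theta$ satisfies (5) trivially.

If $H$ is an $m\times m$ matrix with independent standard Gaussian entries, then [12]

$$\mathbb P\big(\|H^{-1}\|\ge t\sqrt m\big)\le2.35/t,\qquad t>0. \tag{6}$$

## III. MIRROR ALGORITHM FOR A PARTLY KNOWN GAME

Let $X\subset S_d$ be a convex compact containing the barycenter of $S_d$. Let $Y$ be a nonempty convex compact in the unit $\ell_{p'}$ ball, where $2\le p\le\infty$. Consider

$$q(x,y)=g(x,y)+y^TEx,\qquad\max_j\|E_{(j)}\|_2\le\sigma. \tag{7}$$

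The continuous convex-concave function $g$ and the number $\sigma>0$ are known, while $E$ is accessible through MVMs. We need an error bound independent of $g$, since in our application $g$ is much larger than $E$.

Learning the matrix during the iterations is the idea behind [5], and for $p=2$, $g=0$ our rate is the one found there. The step rule follows Monteiro and Svaiter [9]. The multiplicative update and its second-order analysis follow [2], [13]. A related combination of learning with a Huber regularizer, due to Ouyang, is described in [8].

### A. Algorithm 1

1) Given the number of steps $n$, set

$$\Lambda=1+\ln d,\qquad\beta=\Lambda n^{1-2/p}/10,\qquad\omega=10n^{1/p-1}.$$

Let $c_1$ be the barycenter, $w_1=0$ and $\mathcal U_1=\{0\}$. The action of $E^T$ on the subspace $\mathcal U_k$ will always be known.

2) For $k=1,\dots,n$, let $J=\{i:|w_k^{(i)}|<\omega\}$. Let $P_k$ be the orthogonal projector onto $\mathcal U_k$, and put $E_k=(I-P_k)E$. Since $P_kE$ is known, the two products $E_kc_k$ and $E_k^Tw_k$ determine the model

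$$q_k(x,y)=q(x,y)-(y-w_k)^TE_k(x-c_k).$$

*Trial point.* Find $\gamma_k>0$ and a saddle point $(x_k,y_k)$ on $X\times Y$ of

$$\gamma_kq_k(x,y)+V(x,c_k)-\tfrac\beta2\|(y-w_k)_J\|_2^2 \tag{8}$$

such that $D_k=V(x_k,c_k)+\frac\beta2\|(y_k-w_k)_J\|_2^2$ satisfies

$$\gamma_k^2(D_k+\Lambda/n)=\beta/(64\sigma^2). \tag{9}$$

*Correction.* Put $v_k=\gamma_k(y_k-w_k)_J$. With three MVMs compute

$$\ell_k=E_k^Tv_k,\qquad s_k=\gamma_kE_k(x_k-c_k),\qquad a_k=E_k^Ts_k/\|s_k\|_2,$$

where $a_k=0$ if $s_k=0$. Set $b_k^{(j)}=(a_k^{(j)})^2/(16\sigma^2)$ and

$$\tilde c^{(j)}=x_k^{(j)}\big(1-\ell_k^{(j)}-b_k^{(j)}\big),\qquad\tilde w=w_k+(y_k-w_k+s_k/\beta)_J.$$

*Damping.* Put

$$(c_{k+1},w_{k+1})=(1-\alpha_k)(c_k,w_k)+\alpha_k(\tilde c,\tilde w),$$

with the largest $\alpha_k\in(0,1]$ for which $\|w_{k+1}\|_\infty\le\omega$.

*Learning.* For each $i\in J$ with $|w_{k+1}^{(i)}|=\omega$, compute $E^Te_i$. Such a coordinate never changes again, and we call it frozen. Let $\mathcal U_{k+1}$ be the span of $\mathcal U_k$, $v_k$, $s_k$ and these $e_i$.

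3) Return the average $(\bar x_n,\bar y_n)$ of the pairs $(x_k,y_k)$ with weights proportional to $\alpha_k\gamma_k$.

### B. Error bound

**Theorem 1 (partly known game).** *For the game (7), Algorithm 1 is well defined, uses at most $6n$ MVMs, and gives*

$$\Delta(\bar x_n,\bar y_n)\le840\,\sigma(1+\ln d)\,n^{-2+1/p}.$$

Proofs are deferred to Section V.

## IV. APPLICATION TO THE ROBUST PAGERANK

### A. Sketching technique

With $\Theta$ from (5), $n$ multiplications by $A^T$ give $\Theta A$. Choose any column-stochastic $\hat A$ with $\Theta\hat A=\Theta A$. Every column of $E=A-\hat A$ lies in $\ker\Theta$ and has $\ell_1$ norm at most 2. Hence

$$\max_j\|E_{(j)}\|_2\le\sigma_n=2C_0\sqrt{(\ln N)/n}. \tag{10}$$

This is compressed sensing applied to all columns at once; see [10] for related recovery of sparse matrices from products. Now (2) has the form (7), with $g(x,y)=y^T(\hat Ax-x)+\varepsilon\|x\|_p$. One MVM with $E$ costs one with $A$.

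### B. Calculation complexity

Substituting (10) into Theorem 1 proves the following.

**Theorem 2 (objective value).** *Let $2\le p\le\infty$, $\varepsilon\ge0$ and $n\ge1$. For every column-stochastic $A$, a deterministic method using at most $7n$ MVMs gives*

$$f_p(\bar x_n)-f_p^*\le\Delta(\bar x_n,\bar y_n)\le C(\ln N)^{3/2}\,n^{-5/2+1/p}.$$

Thus error $\delta\le1$ costs $O(\delta^{-1/2}\ln^{3/4}N)$ MVMs for $p=2$, and $O(\delta^{-2/5}\ln^{3/5}N)$ for $p=\infty$. Alternatively, $N$ MVMs reveal the whole matrix.

Restarting the algorithm recovers the ranking vector itself.

**Theorem 3 (robust PageRank vector).** *Let $\varepsilon,\theta,\tau\in(0,1]$ be given. For every column-stochastic $A$ satisfying (3), a deterministic method finds $x\in S_N$ with $\|x-x^*\|_1\le\tau$ using at most*

$$C\Big(\frac N{\varepsilon\theta}\Big)^{1/4}(\ln N)^{7/4}\ln\frac N{\varepsilon\tau}$$

*MVMs.*

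The exponents $1/4$ and $2/5$ cannot be improved, even by randomization.

**Theorem 4 (lower bounds).** *There is an absolute constant $\tau_0>0$ such that the following holds for every $\varepsilon\in(0,1]$.*

*(a) Let $N\ge C_\varepsilon$. Suppose a randomized method finds $x\in S_N$ with $\|x-x^*\|_1\le\tau_0$ for every column-stochastic $A$ satisfying (3) with $\theta=\varepsilon/4$. Then it needs at least $c_\varepsilon(N/\ln N)^{1/4}$ MVMs.*

*(b) Let $Q=\min\{N,\delta^{-2/5}\}\ge C_\varepsilon$. Suppose a randomized method finds $x\in S_N$ with $f_\infty(x)\le f_\infty^*+\delta$ for every column-stochastic $A$. Then it needs at least $c_\varepsilon Q/\sqrt{\ln Q}$ MVMs.*

### C. Example: the hard network

In the following network many pages feed a few hubs. A good ranking must balance the flow into the hubs, and doing so solves a Gaussian linear system.

Let $m\ge3$ and $N\ge8m$. Let $H\in\mathbb R^{m\times m}$ and $h\in\mathbb R^m$ have independent standard Gaussian entries. Put $G=[H,-h]$ and $u=H^{-1}h$. For a sufficiently large absolute constant $K\ge2$, the event

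$$\begin{gathered}\|G\|\le K\sqrt m,\qquad\|H^{-1}\|\le K\sqrt m,\qquad\max_{i,j}|G^{(i,j)}|\le K\sqrt{\ln m},\\ \|u\|_4^4\le K^4m,\qquad\|u\|_\infty\le K\sqrt{\ln m},\qquad\|u\|_2\ge\sqrt m/K\end{gathered} \tag{11}$$

has probability at least $0.9$. The first line follows from (6) and standard Gaussian bounds. For the second, $(u,1)$ spans the uniformly distributed line $\ker G$. So $u$ is distributed as a standard Gaussian vector divided by an independent standard Gaussian number. By Hölder's inequality, (11) also gives $\|u\|_1\le Km$ and $\|u\|_2^2\le K^2m$.

The network has one sink, $2m$ hubs labelled $(i,\pm)$, and $N_s=N-2m-1$ sources. Split the sources into $2m$ groups labelled $(j,\pm)$, each of size at least $N/(8m)$. Put $\kappa=1/(2K\sqrt{\ln m})$.

From every page the walk jumps to the sink with a probability $\lambda$ chosen later. Otherwise:

- the sink stays in place;
- a hub moves to a uniformly chosen source;
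- a source in group $(j,\pm)$ moves to hub $(i,\varsigma)$, $\varsigma\in\{+1,-1\}$, with probability

$$\frac1{2m}\Big(1+\varsigma\kappa\Big(\pm H^{(i,j)}-\frac{h^{(i)}}{Km}\Big)\Big).$$

On (11) this defines a column-stochastic matrix $A$. For any $G$, a product with $A$ or $A^T$ is computed from one product with $G$ or $G^T$.

## V. PROOFS

We begin with a one-step inequality and deduce Theorems 1 and 3. A lemma on Gaussian systems then leads to Theorem 4.

**Lemma 1.** *Each step of Algorithm 1 is well defined. Fix $(x,y)\in X\times Y$ and put $\Phi(c,w)=V(x,c)+\frac\beta2\|w\|_2^2-\beta y^Tw$. Then*

$$\begin{aligned}&\alpha_k\gamma_k[q(x_k,y)-q(x,y_k)]+\tfrac12\alpha_kD_k\\&\quad\le\Phi(c_k,w_k)-\Phi(c_{k+1},w_{k+1})+2\sum_jx^{(j)}\big((\ell_k^{(j)})^2+b_k^{(j)}\big).\end{aligned}$$

*Proof of Lemma 1.* Assume inductively that $c_k>0$. For each step size, (8) has a saddle point. Its components $x_k$ and $(y_k)_J$ are unique by strict convexity and concavity, so by compactness they depend continuously on the step size. Thus $D_k$ is a bounded continuous function of $\gamma_k$, and (9) has a solution.

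Also $x_k>0$. Otherwise the derivative of $V(\cdot,c_k)$ at $x_k$ towards the barycenter would be $-\infty$.

By (9),

$$\gamma_k^2\sigma^2D_k\le\beta/64,\qquad\|v_k\|_2^2\le1/(32\sigma^2). \tag{12}$$

Drop the index $k$ from $\gamma,D,c,w,\ell,s,a,b$. We have $|\ell^{(j)}|\le32^{-1/2}$, $|a^{(j)}|\le\sigma$ and $0\le b^{(j)}\le1/16$. In particular $\tilde c>0$, and so $c_{k+1}>0$.

The subspace $\mathcal U_k$ contains $e_i$ for all $i\notin J$. Hence the rows of $E_k$ and the coordinates of $s$ vanish outside $J$, and

$$\begin{aligned}\gamma[q(x_k,y)-q(x,y_k)]={}&\gamma[q_k(x_k,y)-q_k(x,y_k)]\\&+\ell^T(x_k-x)+s^T(y-y_k).\end{aligned}$$

The optimality conditions for (8) give the three-point inequality

$$\begin{aligned}\gamma[q_k(x_k,y)-q_k(x,y_k)]\le{}&V(x,c)-V(x,x_k)-D\\&+\tfrac\beta2\|(y-w)_J\|_2^2-\tfrac\beta2\|(y-y_k)_J\|_2^2.\end{aligned}$$

Since $-\ln(1-t)\le t+t^2$ for $|t|\le1/2$, the definition of $\tilde c$ gives

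$$\ell^T(x_k-x)-V(x,x_k)\le-V(x,\tilde c)-b^Tx_k+\sum_jx^{(j)}\big(b^{(j)}+(\ell^{(j)}+b^{(j)})^2\big).$$

The last bracket is at most $2(\ell^{(j)})^2+2b^{(j)}$. Completing the square gives

$$s^T(y-y_k)-\tfrac\beta2\|(y-y_k)_J\|_2^2=-\tfrac\beta2\|(y-\tilde w)_J\|_2^2+\frac{\|s\|_2^2}{2\beta}.$$

The term $-b^Tx_k$ pays for the last summand. To see this, put $\xi=\sqrt{x_k}-\sqrt c$. Then $x_k-c=2\sqrt{x_k}\,\xi-\xi^2$ coordinatewise, and $\|\xi\|_2^2\le D$ by (4). The Cauchy–Schwarz inequality gives

$$\|s\|_2=\gamma a^T(x_k-c)\le\gamma\sigma\big(8\sqrt{D\,b^Tx_k}+D\big).$$

By (12), $\|s\|_2^2/(2\beta)\le b^Tx_k+D/64$.

Add these relations and use $\tilde w=w$ outside $J$. This proves the stated inequality with $1$ in place of $\alpha_k$ and $(\tilde c,\tilde w)$ in place of $(c_{k+1},w_{k+1})$. Multiply it by $\alpha_k\le1$ and use convexity of $\Phi$. ∎

*Proof of Theorem 1.* The vectors $(I-P_k)v_k$ lie in $\mathcal U_{k+1}\cap\mathcal U_k^\perp$, so they are mutually orthogonal. The same holds for the vectors $s_k$. Bessel's inequality and (12) give, for every $j$,

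$$\sum_k(\ell_k^{(j)})^2\le\frac1{32},\qquad\sum_kb_k^{(j)}\le\frac1{16}.$$

Moreover $\Phi(c_1,w_1)\le\ln d$.

Put $w=w_{n+1}$ and $t=\|w\|_2^2/(n\omega^2)$. Then $\frac\beta2\|w\|_2^2=5\Lambda t$. Since $\|w\|_\infty\le\omega$,

$$\beta y^Tw\le\beta\|w\|_p\le\beta\omega(nt)^{1/p}\le\Lambda(1+t).$$

Summing Lemma 1 therefore yields, for all $(x,y)\in X\times Y$,

$$\sum_k\alpha_k\gamma_k[q(x_k,y)-q(x,y_k)]+\frac12\sum_k\alpha_kD_k+4\Lambda t\le2\Lambda. \tag{13}$$

When $(x,y)$ is a saddle point of $q$, the first sum is nonnegative. Hence $t\le1/2$ and $\sum_k\alpha_kD_k\le4\Lambda$. At most $nt\le n/2$ coordinates are frozen, so the number of MVMs is at most $5n+n/2$.

Every step with $\alpha_k<1$ freezes a new coordinate, so at least $n/2$ steps have $\alpha_k=1$. At most $n/4$ of these have $D_k>16\Lambda/n$. On the remaining ones, (9) gives

$$\gamma_k\ge\frac1{8\sigma}\sqrt{\frac{\beta n}{17\Lambda}}\ge\frac{n^{1-1/p}}{105\sigma}.$$

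Thus $\sum_k\alpha_k\gamma_k\ge n^{2-1/p}/(420\sigma)$. Divide (13) by this sum and apply Jensen's inequality. ∎

*Proof of Theorem 3.* Let $(x^*,y^*)$ be a saddle point of (2) with $p=2$, and put $\rho=\|x^*\|_2\in[N^{-1/2},1]$. For $x\in S_N$, let $\varphi$ be the angle between $x$ and $x^*$. First-order optimality of $x^*$ for $q(\cdot,y^*)$ gives

$$q(x,y^*)-f_2^*\ge\varepsilon\big(\|x\|_2-x^Tx^*/\rho\big)=\varepsilon\|x\|_2(1-\cos\varphi).$$

For real $t$ we have $|1-t|\le\|x-tx^*\|_1$, and hence $\|x-x^*\|_1\le2\sqrt N\|x-tx^*\|_2$. Minimizing over $t$ gives the bound $2\sqrt N\|x\|_2\sin\varphi$. Exchanging $x$ and $x^*$ gives the bound $2\sqrt N\rho\sin\varphi$. Multiply the two and use $\sin^2\varphi\le2(1-\cos\varphi)$ to obtain

$$f_2(x)-f_2^*\ge q(x,y^*)-f_2^*\ge\frac\varepsilon{8N\rho}\|x-x^*\|_1^2. \tag{14}$$

So far (3) has not been used. Under (3), $y^*$ is the unit vector along $Ax^*-x^*$. Therefore, for $\|y\|_2\le1$,

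$$f_2^*-q(x^*,y)\ge\theta\rho(1-y^Ty^*)\ge\tfrac12\theta\rho\|y-y^*\|_2^2.$$

Suppose for now that we know $\hat\rho\le1$ with $\hat\rho/2\le\rho\le\hat\rho$. Put $\mu_x=\varepsilon/(8N\hat\rho)$ and $\mu_y=\theta\hat\rho/4$. Then

$$\Psi(x,y):=\mu_x\|x-x^*\|_1^2+\mu_y\|y-y^*\|_2^2\le q(x,y^*)-q(x^*,y).$$

Compute $\hat A$ as in (10). Given a feasible pair with $\Psi(x_0,y_0)\le\psi$, put $R_x=\sqrt{\psi/\mu_x}$ and $R_y=\sqrt{\psi/\mu_y}$. Substitute

$$x=x_0+R_x(x'-x''),\qquad y=y_0+R_yy',$$

where $(x',x'')\in S_{2N}$ and $\|y'\|_2\le1$, keeping the original constraints on $x$ and $y$. The barycenter of $S_{2N}$ is feasible, and so is a preimage of $(x^*,y^*)$.

After computing $Ex_0$ and $E^Ty_0$, we have a game of the form (7) with unknown matrix $R_xR_y[E,-E]$. Theorem 1 returns a pair with

$$\Psi\le\frac{840\,\sigma_n(1+\ln2N)}{n^{3/2}\sqrt{\mu_x\mu_y}}\,\psi\le\frac{C(\ln N)^{3/2}}{n^2}\sqrt{\frac N{\varepsilon\theta}}\;\psi.$$

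A choice of $n$ of order $(N/(\varepsilon\theta))^{1/4}(\ln N)^{3/4}$ makes this at most $\psi/2$.

Initially we may take $\psi=2$. After $O(\ln(N/(\varepsilon\tau)))$ restarts, $\|x-x^*\|_1\le\varepsilon\tau^2/(24N)$. Since $f_2$ is 3-Lipschitz in $\ell_1$, this gives $f_2(x)-f_2^*\le\varepsilon\tau^2/(8N)$.

Run the procedure for each of the $O(\ln N)$ powers of two $\hat\rho\in[N^{-1/2},1]$, and return the output with the smallest $f_2$. One guess is correct, so by (14) the returned point is within $\tau$ of $x^*$. ∎

Gaussian matrices are the hard instances in [1], [15]. We need a version for the $\ell_1$ error of the solution, which we prove directly.

**Lemma 2.** *There are absolute constants $\eta\in(0,1)$ and $m_0$ with the following property. For $m\ge m_0$, a randomized method making at most $\eta m$ products with $G$ or $G^T$ returns $\hat u$ with $\|\hat u-u\|_1\le\eta m$ with probability at most $0.2$.*

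*Proof of Lemma 2.* We first show that a method making at most $m/100$ products, the last of which is $Gv$, achieves

$$v\ne0,\qquad\|Gv\|_2\le\frac{\|v\|_2}{100\sqrt{m+1}} \tag{15}$$

with probability at most $0.1$. The idea is that the method cannot tell $G$ from a square Gaussian matrix.

Let $G'$ be standard Gaussian of size $m'\times(m+1)$, where $m'\in\{m,m+1\}$. Maintain subspaces $\mathcal L\subset\mathbb R^{m'}$ and $\mathcal R\subset\mathbb R^{m+1}$, initially zero, with $G'\mathcal R\subset\mathcal L$. Round $k$ is of one of two types.

- In a left round, a unit vector $l_k\perp\mathcal L$ is chosen.
- In a right round, a unit vector $z_k\perp\mathcal R$ is chosen and added to $\mathcal R$. Then $l_k$ is the normalized component of $G'z_k$ orthogonal to $\mathcal L$.

In both cases $l_k$ is added to $\mathcal L$, and $l_k$ and $r_k=G'^Tl_k$ are revealed. These data determine $G'^T$ on $\mathcal L$. For $v\in\mathcal R$ they give

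$$G'v=\sum_k(r_k^Tv)\,l_k,\qquad\|G'v\|_2^2=\sum_k(r_k^Tv)^2.$$

So each MVM can be answered using at most one round.

By induction and rotational invariance, the block of $G'$ from $\mathcal R^\perp$ to $\mathcal L^\perp$ is standard Gaussian given the past. In a left round, $r_k$ is therefore standard Gaussian on $\mathcal R^\perp$. In a right round, $r_k$ is $\chi_kz_k$ plus an independent standard Gaussian vector on the new $\mathcal R^\perp$. Here $\chi_k$ has the chi distribution with $m'-k+1$ degrees of freedom. In that round $l_k$ is uniform on the unit sphere of the old $\mathcal L^\perp$, independently of $r_k$.

Consequently, for $m'=m$, the vectors $l_k$ can be generated from the method's private randomness. The method becomes a randomized rule that chooses the type of round, and $z_k$, from $r_1,\dots,r_{k-1}$. This rule can also be played with $m'=m+1$: it keeps generating its private vectors, while the actual $l_k$ of a left round is selected by any fixed convention.

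Only the laws of the $\chi_k$ differ between the two experiments. Let $\chi(d)$ denote a chi variable with $d$ degrees of freedom. The density of $\chi(d+1)$ relative to that of $\chi(d)$ is $t/\mathbb E\chi(d)$. It follows that $\mathbb E\chi(d+1)=d/\mathbb E\chi(d)$, and the second moment of this density ratio is

$$\frac d{(\mathbb E\chi(d))^2}=\frac{(\mathbb E\chi(d+1))^2}d\le\frac{d+1}d.$$

For at most $T\le m/100$ rounds, successive conditioning shows that the likelihood ratio $Z$ of the two experiments satisfies

$$\mathbb EZ^2\le\prod_{k=1}^T\frac{m-k+2}{m-k+1}\le\frac{100}{99}.$$

Their total variation distance is thus at most $\frac12\sqrt{\mathbb EZ^2-1}<0.051$.

Consider the event that some unit $v\in\mathcal R$ has $\sum_k(r_k^Tv)^2\le10^{-4}/(m+1)$. For $m'=m+1$ its probability is at most $0.0235$, by (6). For $m'=m$ it therefore has probability below $0.1$. This proves the claim about (15).

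Now suppose that (11) holds and $\|\hat u-u\|_1\le\eta m$. Let $\bar u$ be $\hat u$ with its coordinates clipped to $[-B,B]$, where $B=\eta^{-1/3}$. Comparing it with the clipped version of $u$ gives

$$\|\bar u-u\|_2\le\sqrt{2B\eta m}+\|u\|_4^2/B\le2K^2\eta^{1/3}\sqrt m.$$

Let $j=\lfloor m/500\rfloor$ and define the polynomial $\Pi$ of degree $j$ by

$$\Pi(\sin^2\varphi)=\frac{\sin((2j+1)\varphi)}{(2j+1)\sin\varphi}.$$

Then $\Pi(0)=1$, and on $[0,1]$ we have $|\Pi|\le1$ and $|t\,\Pi(t^2)|\le500/m$. With $2j$ further products compute

$$v=\Pi\big(G^TG/(K^2m)\big)(\bar u,1).$$

Since $(u,1)\in\ker G$,

$$\|v\|_2\ge\big(1/K-2K^2\eta^{1/3}\big)\sqrt m,\qquad\|Gv\|_2\le1000K^3\eta^{1/3}.$$

For small $\eta$ and large $m$ this gives (15), using $\eta m+2j+1\le m/100$ products. The success probability is therefore at most $0.1$ plus the probability that (11) fails. ∎

*Proof of Theorem 4.* Take the network of Section IV-C and assume (11). For $x\in S_N$, let $x_o$ be the mass of the sink and $\nu$ the total mass of the hubs. Let $z$ be the source part of $x$ and $\mu$ its total mass. Let $\xi^{(j)}$ be the mass of group $(j,+)$ minus that of group $(j,-)$, and put

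$$\phi=\kappa\Big(H\xi-\frac{\mu h}{Km}\Big).$$

The coordinates of $Ax-x$ are

$$\begin{array}{ll}\lambda(1-x_o)&\text{at the sink},\\[2pt](1-\lambda)(\mu\pm\phi^{(i)})/(2m)-x^{(i,\pm)}&\text{at hub }(i,\pm),\\[2pt](1-\lambda)\nu/N_s-z^{(l)}&\text{at source }l.\end{array} \tag{16}$$

For $\mu>0$ define $\hat u(x)=Km\,\xi/\mu$. Then $\phi=\kappa\mu H(\hat u(x)-u)/(Km)$, so

$$\|\hat u(x)-u\|_1\le\frac{K^2m^2}{\kappa\mu}\|\phi\|_2. \tag{17}$$

Let $z^\circ$ be the distribution on the sources that spreads the mass

$$\frac{\max\{\pm u^{(j)},0\}}{Km}+\frac1{2m}\Big(1-\frac{\|u\|_1}{Km}\Big)$$

evenly over group $(j,\pm)$. If $z=\mu z^\circ$, then $\phi=0$. By (11) and the lower bound on group sizes,

$$\|z^\circ\|_2^2\le24/N,\qquad\|z^\circ\|_\infty\le12\sqrt{\ln m}/N. \tag{18}$$

In each part we choose $m$ and $\lambda$ so that, on (11), $A$ is admissible and every correct output satisfies $\|\hat u(x)-u\|_1\le\eta m$. Such an output occurs with probability at least $0.9\cdot\frac23>0.2$. By Lemma 2, the method's budget must then exceed $\eta m$.

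*Part (a).* Take $\lambda=(2m)^{-1/2}$ and assume $N\ge m^4$. Let $\zeta$ be the hub part of $x$ minus its mean, and put $\psi=(1-\lambda)(\phi,-\phi)/(2m)$. Define

$$R=\lambda\sqrt{(1-x_o)^2+((1-\lambda)\mu-\nu)^2},\qquad W=\sqrt{x_o^2+\lambda^2\nu^2},$$

and $F=R+\varepsilon W$. Both $\zeta$ and $\psi$ have zero sum. Discard the source coordinates in both norms of $f_2$. By (16), Minkowski's inequality and $\varepsilon\le1$,

$$\begin{aligned}f_2(x)&\ge\sqrt{R^2+\|\psi-\zeta\|_2^2}+\varepsilon\sqrt{W^2+\|\zeta\|_2^2}\\&\ge\sqrt{F^2+\varepsilon^2\|\psi\|_2^2}.\end{aligned} \tag{19}$$

On the other hand, for any masses $x_o,\mu,\nu$ we may take $\zeta=0$ and $z=\mu z^\circ$. By (18) and $N_s\ge N/2$, this gives

$$f_2^*\le\sqrt{R^2+26/N}+\varepsilon\sqrt{W^2+24/N}. \tag{20}$$

We first locate the masses of $x^*$. The function $\Gamma(t)=\sqrt{1+(1-2t)^2}+\varepsilon t$ is strictly convex, with $\Gamma'(0)<0<\Gamma'(1/2)$. Its minimizer $\nu_\varepsilon$ therefore lies in $(0,1/2)$, and $\Gamma(\nu_\varepsilon)<\sqrt2$. Below, $o(1)$ refers to $m\to\infty$ at fixed $\varepsilon$, uniformly over (11) and $N\ge m^4$.

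Taking $x_o=0$ and $\nu=\nu_\varepsilon$ in (20) gives $f_2^*\le\lambda(\Gamma(\nu_\varepsilon)+o(1))$. At $x^*$ we thus have $x_o\le f_2^*/\varepsilon=o(1)$, and (19) gives $f_2^*\ge\lambda(\Gamma(\nu)-o(1))$. Hence $\nu=\nu_\varepsilon+o(1)$. For $m\ge C_\varepsilon$ it follows that, at $x^*$,

$$f_2^*\le2\lambda,\qquad R\ge\lambda/2,\qquad W\ge\lambda\nu_\varepsilon/2,\qquad\mu\ge1/3.$$

In particular $\|Ax^*-x^*\|_2\ge\lambda/2$ and $\|x^*\|_2\le2\lambda/\varepsilon$. So (3) holds with $\theta=\varepsilon/4$.

Now apply (20) with the masses of $x^*$. It gives $f_2^*-F\le C_\varepsilon/(\lambda N)$. By (19),

$$\varepsilon^2\|\psi\|_2^2\le(f_2^*-F)(f_2^*+F)\le C_\varepsilon/N.$$

Thus $\|\phi\|_2\le C_\varepsilon m/\sqrt N$ at $x^*$, and (17) yields

$$\|\hat u(x^*)-u\|_1\le C_\varepsilon m^3\sqrt{(\ln m)/N}.$$

This is at most $\eta m/2$ for $m=\lfloor c_\varepsilon(N/\ln N)^{1/4}\rfloor$ with $c_\varepsilon$ small.

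Finally, put $\tau_0=\eta/(12K)$ and let $x\in S_N$ satisfy $\|x-x^*\|_1\le\tau_0$. Between $x^*$ and $x$, the number $\mu$ changes by at most $\tau_0$, and so does $\xi$ in $\ell_1$. Since $\|\xi\|_1\le\mu$ always, and $\mu\ge1/3$ at $x^*$,

$$\|\hat u(x)-\hat u(x^*)\|_1\le6Km\tau_0=\eta m/2.$$

This proves (a).

*Part (b).* Take $\lambda=1/(4m+1)$, and assume $m\ge1/\varepsilon$ and $N\ge120m\sqrt{\ln m}$. Then $(1-\lambda)/(2m)=2\lambda$ and $2\lambda(2m+1)=1+\lambda$.

In this part put $R=\|Ax-x\|_\infty$ and $W=\|x\|_\infty$. We have $\mu\ge1-(2m+1)W$. The sink and hub coordinates in (16) therefore give

$$R+\lambda W\ge\lambda,\qquad R+(2+\lambda)W\ge2\lambda(1+\|\phi\|_\infty). \tag{21}$$

Combine these with weights $1-t$ and $t$, where $t=(\varepsilon-\lambda)/2\in[\varepsilon/4,1/2]$. We get

$$f_\infty(x)\ge\lambda(1+t)+2t\lambda\|\phi\|_\infty. \tag{22}$$

Consider the point with mass $\lambda/2$ at the sink and at every hub, and with $z=\mu z^\circ$. By (16) and (18), it has $W=\lambda/2$ and $R=\lambda-\lambda^2/2$. Its value is $\lambda(1+t)$, which is therefore $f_\infty^*$.

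Let $f_\infty(x)\le f_\infty^*+\delta$ with $\delta\le t\lambda$. The first inequality in (21) gives $f_\infty(x)\ge\lambda+2tW$. So $W\le\lambda$ and $\mu\ge2/5$. By (22), $\|\phi\|_\infty\le10m\delta/\varepsilon$. Hence (17) gives

$$\|\hat u(x)-u\|_1\le C\,m^{7/2}\sqrt{\ln m}\;\delta/\varepsilon.$$

Choose $m=\lfloor c_\varepsilon Q/\sqrt{\ln Q}\rfloor$ with $c_\varepsilon$ small. For $Q\ge C_\varepsilon$, all the conditions on $m,N,\delta$ hold, and the last bound is at most $\eta m$. ∎

## VI. CONCLUSIONS AND FUTURE WORKS

### A. Conclusions

For fixed $\varepsilon\in(0,1]$, no scheme based on multiplications by $A$ and $A^T$ approximates the robust PageRank vector in $\ell_1$ at a dimension-free rate. Under (3) with a fixed $\theta\le\varepsilon/4$, the cost of a small constant $\ell_1$ error is $\tilde\Theta(N^{1/4})$ MVMs. For the max-norm objective, the cost of error $\delta$ is $\tilde\Theta(\min\{N,\delta^{-2/5}\})$.

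### B. Future Works

A gap remains in the Euclidean case without (3). Theorem 2 and (14) give constant $\ell_1$ accuracy with $\tilde O(N^{1/2})$ MVMs, against the lower bound $\tilde\Omega(N^{1/4})$.

The exponent for the Euclidean objective value is also open. In the proof of Theorem 4(a), $N=O(m^4\ln m)$ and $\|x^*\|_2=O(m^{-1/2})$. By (14), an objective error of $c_\varepsilon m^{-7/2}/\ln m$ then forces $\ell_1$ error at most $\tau_0$. So the dimension-free exponent of $1/\delta$ lies between $2/7$ and $1/2$.

Finally, Algorithm 1 solves an explicit saddle point problem at every step, and we claim no improvement in total arithmetic. It would be useful to attain the same MVM counts with cheap steps.
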